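# How Many Solutions Does Sparse Recovery Have at Oversampling Ratio One?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $A\in\mathbb R^{m\times N}$ be a sensing matrix, $x$ an $s$-sparse signal and $b=Ax$. The sparse recovery problem is

$$(P_x)\qquad \text{find } z\in\mathbb R^N \text{ with } Az=b,\quad \|z\|_0\le s .$$

Its oversampling ratio is $\rho=s/m$ and its undersampling ratio is $\delta=m/N$.

**Assumption 1.1.** We have $m<N$, any $m$ columns of $A$ are linearly independent, and $b\ne0$.

Under this assumption, Zhang [1] showed that almost every signal is determined by its measurements when $\rho<1$ (see also [2]), and that there are always at least two solutions when $\rho=1$. This suggests two questions.

1. What is the least possible number of solutions when $\rho=1$?
2. With one more measurement, $m=s+1$, how many solutions can an exceptional signal still have?

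There are two natural extremal candidates. If $b$ is a multiple of a column and $s=m$, there are $\binom{N-1}{m}+1$ solutions: the 1-sparse one, and one on each $m$-set avoiding that column.

The second candidate is arithmetic. Say that $(A,b)$ is of *group type* if the columns can be indexed by $\mathbb Z_N$ or $\mathbb Z_2\times\mathbb Z_{N/2}$ so that the supports of the solutions with fewer than $m$ nonzero entries are exactly the $(m-1)$-sets with a prescribed sum. Let $g(N,s)$ be the largest number of $s$-sets with a common sum in one of these groups. If $\gcd(s,N)=1$, translating the sets shows that $g(N,s)=\frac1N\binom Ns$.

We answer both questions exactly, at every fixed undersampling ratio.

**Theorem 1.2.** *For each $\eta>0$ there is $N_0$ such that the following hold under Assumption 1.1, whenever $N\ge N_0$ and $\eta\le m/N\le1-\eta$.*

*(a) If at most $\binom{N-1}{m}$ solutions of $Az=b$ have exactly $m$ nonzero entries, then $b$ is a multiple of a column or $(A,b)$ is of group type.*

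*(b) For $s=m$, the problem $(P_x)$ has at least $\binom{N-1}{m}+1$ solutions. Equality holds exactly when $b$ is a multiple of a column.*

*(c) For $s=m-1$, the largest possible number of solutions is $g(N,s)$. Only pairs of group type attain it.*

Abo Khamis, Gilbert, Ngo and Rudra [3] studied lists of sparse solutions and found the worst-case list size of the *best* matrix, namely $s+1$. Part (c) finds the number of exact solutions for the *worst* admissible matrix. Its extremal supports form the constant weight codes of Graham and Sloane [4].

The closest earlier work is geometric. Solutions with exactly $m$ nonzero entries correspond to the *ordinary hyperplanes* of $N$ points in $\mathbb{RP}^{d}$, where $d=N-m$, as defined by Ball and Monserrat [5]. For large $N$, their minimum number was found by Green and Tao [6] for $d=2$ and by Ball [7] for $d=3$. Lin and Swanepoel [8] found it for $d\ge4$ and $N\ge Cd^32^d$. That range has $N-m=O(\log N)$, so it includes no fixed undersampling ratio.

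For general parameters, Theorems 2.4 and 5.3 of [5] give the lower bounds $\Omega(1/N)\binom Nm$ and $(1-\frac m{d+2})\binom Nm$. For fixed $\delta\ge1/2$ these miss the truth by a factor of order $N$. Theorem 1.2 shows that the minimum is exactly
$$\binom Nd-(d+1)\,g(N,d+1)\qquad\text{for }\eta N\le d\le(1-\eta)N,\ N\ge N_0.$$

The structure theorems of [6–8] need ordinary hyperplanes to be rare. Here a proportion about $1-\delta$ of all $d$-sets span ordinary hyperplanes even in the extremal examples. In the plane, finding a cubic curve from merely a positive density of collinear triples is a problem raised by Elekes and Szabó [9]. Our main step uses high dimension to find such a curve at any positive density. We borrow the passage from grids to cubics from [6], induction by projection from [8], and the use of cuttings in dense arrangements from Solymosi [10].

Section 2 sets up the geometry. Section 3 finds grids around typical solutions, and Section 4 turns them into curves. Section 5 counts solutions and gives the extremal examples.

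## 2 Solutions as vertices of an arrangement

It suffices to treat a sequence of instances with $N\to\infty$ and $\delta$ converging in $(0,1)$. We pass to subsequences freely. "Almost all" means all but a proportion $o(1)$.

### 2.1 The arrangement and its deflations

The space $V=\{z:Az\in\mathbb Rb\}$ has dimension $r=N-m+1$. Let $\mathcal P$ consist of the $N$ coordinate functionals on $V$. Each $m$-set supports exactly one solution and no nonzero kernel vector. Hence

$$\text{any } r-1 \text{ elements of } \mathcal P \text{ are linearly independent.}\tag{1}$$

We regard the elements of $\mathcal P$ both as points of $\mathbb P(V^*)$ and as hyperplanes of $\mathbb P(V)$. Any $r-1$, $r-2$ or $r-3$ of these hyperplanes meet in a *vertex*, *line* or *plane*, respectively. The vertices correspond to the solutions with at most $m$ nonzero entries.

A vertex has *surplus* $j$ if it lies on exactly $r-1+j$ hyperplanes, that is, if the solution has $m-j$ nonzero entries. A *block* is the set of $r$ hyperplanes through a vertex of surplus one.

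Let $q_j$ be the proportion of $(r-1)$-sets whose vertex has surplus $j$. The hypothesis of Theorem 1.2(a) says that $1-q_0\ge\delta$. By (1), for each $(r+1)$-set at most one vertex lies on exactly $r$ of its members. Double counting, as in [5, Lemma 5.2], gives

$$\sum_j j(m-j)\,q_j\le\frac{m(m-1)}{r+1}.\tag{2}$$

Call a solution *very sparse* if it has fewer than $m/10$ nonzero entries. There is at most one.

For $W\subset\mathcal P$ with $|W|=r-k$, the *deflation* $\mathcal P/W$ is the projection of the remaining points from the span of $W$. This is the deflation-and-projection step of [1], applied to $\mathcal P$. It consists of $m+k-1$ points of $\mathbb P^{k-1}$, any $k-1$ of them independent. We call $k$ its rank.

### 2.2 Curves and subset sums

Curves are over $\mathbb C$. A *normal curve* in $\mathbb P^{k-1}$ will mean an irreducible curve of arithmetic genus one, possibly singular, embedded by a complete linear system of degree $k$. We use the following standard facts.

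- On a normal curve or a reduced plane cubic, the group $\mathrm{Pic}^0$ of line bundles of degree zero on every component acts simply transitively on the smooth points of each component. A divisor of $k$ smooth points is a hyperplane section exactly when its class is $\mathcal O(1)$.
- Subschemes of length less than $k$ of a normal curve are linearly independent. So for $k\ge4$, the projection $\pi_z$ from a smooth point is an isomorphism onto a normal curve. For $k\ge5$, a point off the curve lies on at most one secant or tangent.
- An irreducible nondegenerate curve in $\mathbb P^n$ has degree $D\ge n$. Hence its projection from any point is birational if $D<2n-2$. If $D<2n$, its arithmetic genus is at most $D-n$ (Castelnuovo's bound [11]).

**Lemma 2.1.** *In a deflation of rank $k\ge6$, two distinct irreducible nondegenerate curves of degree at most $k+2$ share at most $k+58$ points of the deflation.*

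**Proof.** For $k=6$ this is Bézout's theorem. For $k\ge7$, call the curves $C,C'$ and take $p\in C\setminus C'$. The projection $\pi_p$ is birational on $C'$, and its image has arithmetic genus at most 4. So at most 8 points of $C'$ lie over singular points of the image. For any other common point $z$, we have $\pi_zp\notin\pi_zC'$. Project from $z$ and use induction. ∎

**Lemma 2.2.** *Let $Q$ be a subset of a finite abelian group $H$, with $n=|Q|\ge0.8|H|$. If $t/n$ stays away from 0 and 1, a random $t$-subset of $Q$ has any prescribed sum with probability $(1+O(e^{-\Omega(n)}))/|H|$.*

**Proof.** For a nontrivial character $\chi$ we have $|\sum_Q\chi|\le n/4$. Put $u=t/(n-t)$. On the circle $|\zeta|=u$, the arithmetic–geometric mean inequality gives
$$\Big|\prod_{a\in Q}(1+\chi(a)\zeta)\Big|\le(1+u^2+u/2)^{n/2}.$$
Also $\binom ntu^t\ge(1+u)^n/(n+1)$. By Cauchy's estimate, the coefficient of $\zeta^t$ is exponentially smaller than $\binom nt$. Apply Fourier inversion. ∎

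## 3 Grids around a typical solution

### 3.1 A lemma on lines

The *distance* between two points of $\mathbb P(V)$ is the number of coordinates in which their signs ($-$, $0$ or $+$) differ, minimized over representatives. This is a metric. Along a line it counts the hyperplanes crossing the shorter closed segment.

An *$L$-walk* in a plane has at most $L$ steps, each joining two vertices on a common line at distance at most $L$. Only $O_L(1)$ such walks start at any vertex.

**Lemma 3.1.** *Given $L$ and $\varepsilon>0$, there is $M$ such that, for large $N$, every plane has at most $\varepsilon N^2$ vertices $w$ with the following property. Some $L$-walk leads from $w$ to a line $y$, and two other lines $\ell,\ell'$ through $w$ meet $y$ at distance greater than $M$ from $w$.*

**Proof.** Take an affine chart and a triangle containing all vertices. By the cutting lemma [12], the triangle splits into $O(N^2/M^2)$ convex cells with boundedly many sides, whose interiors each meet at most $M$ lines. A cell has $O_L(M)$ vertices that are on its boundary or start an $L$-walk leaving its interior. Discard these. It suffices to show that $o(M^2)$ of the remaining vertices in a cell have the property.

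Shrink the cell slightly, so that the lines become chords with distinct endpoints. Mark $t=\lceil M^{1/3}\rceil$ boundary points, dividing the boundary into arcs with $O(M/t)$ endpoints each. Note that $\ell$ and $\ell'$ do not meet $y$ in the cell.

If a segment joining two marks separates $y$ from $\ell$ or from $\ell'$, the walk meets that segment. This accounts for $O_L(t^2M)$ vertices.

Otherwise each of $\ell,\ell'$ has an endpoint on the same arc as an endpoint of $y$. For fixed $y$, there are $D=O(M/t)$ such chords disjoint from $y$, and at most $L^2$ of them separate $w$ from $y$. By the Clarkson–Shor bound [13], an arrangement of $D$ half-planes has $O_L(D)$ vertices lying outside at most $L^2$ of them. Summing over $y$, the total for the cell is $O_L(t^2M+M^2/t)=o(M^2)$. ∎

### 3.2 Parallel families

For the rest of Section 3, fix $k\ge3$ and pass to an ultraproduct of the sequence. Scalars are now hyperreal, "finite" means bounded by a standard integer, and $\mathrm{st}$ denotes the standard part.

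A *knot* is a tuple $v=(W;y_1,\dots,y_k)$, with $|W|=r-k$, of $r$ distinct hyperplanes through a vertex of finite surplus. We also write $v$ for this vertex. Knots carry the Loeb measure of counting measure divided by $N^{k-1}\binom Nr$. The knots of surplus $j$ have measure equal to a positive constant times $\mathrm{st}\,q_j$.

Omitting $y_i,y_j$ from a knot gives a line $\ell_{ij}$, and omitting three labels gives a plane. A hyperplane *crosses $\ell_{ij}$ nearby* if it meets it in a single point at finite distance from $v$.

The distances between consecutive knots of a given surplus on a line sum to $O(N)$. So the distance to the next one is integrable, and almost every knot has infinitely many such knots at finite distance on both sides of each $\ell_{ij}$.

In a plane of $v$, call a line *local* if an $L$-walk with $L$ finite reaches it from $v$. Call two local lines *parallel* if they are equal or do not meet at finite distance from $v$. By Lemma 3.1, **parallelism is an equivalence relation** in the planes of almost every knot.

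Let $F_i$ be the set of hyperplanes that cross nearby all the lines $\ell_{ij}$ and none of the lines $\ell_{jl}$ with $j,l\ne i$. In particular $y_i\in F_i$.

**Lemma 3.2.** *Almost every knot has surplus one. Moreover, if two hyperplanes cross one of its lines $\ell_{ij}$ at the same nearby vertex, then one lies in $F_i$ and the other in $F_j$.*

**Proof.** Let $y,y'$ cross $\ell_{ij}$ at a vertex other than $v$. Then

$$\text{the underlying } r\text{-set of } v,\text{ together with } y_i,y,y',\text{ determines } y_j.\tag{3}$$

Indeed, two choices of $y_j$ would give concurrent $r$-sets sharing $r-1$ elements. Their common vertex would lie on $r-1$ hyperplanes of the knot, and so would equal $v$.

Fix the $r$-set and all labels except $y_j$. Only $O_L(1)$ hyperplanes cross a line not involving $j$ within distance $L$. By (3), only $O_L(1)$ of the $r-k+1$ choices of $y_j$ allow both $y$ and $y'$ to be among them.

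So, almost surely, one of $y,y'$ crosses nearby only lines involving $j$. Likewise one of them crosses nearby only lines involving $i$. By transitivity of parallelism, each crosses $\ell_{il}$ or $\ell_{jl}$ nearby, for every other $l$. This proves the second assertion.

In particular, three hyperplanes never cross $\ell_{ij}$ at a common nearby vertex other than $v$. Almost every knot of surplus at least two would have such a vertex. ∎

A *move* replaces $y_i,y_j$ by such a pair, labelled according to $F_i,F_j$. Moves partition the knots into countable *components*. We discard null sets together with the components meeting them.

Once each line is oriented, moving to the next knot on $\ell_{ij}$ is a bijection made of countably many pieces of internal bijections. It therefore preserves measure, and Poincaré recurrence and Birkhoff's ergodic theorem apply along lines.

Choose $y_0\in\mathcal P\setminus W$ crossing no line of the component nearby; only countably many elements are excluded. On the flat defined by $W$ there is a relation $\sum c_iy_i=0$ with all $c_i\ne0$. The functions $\xi_i=c_iy_i/y_0$ are affine coordinates with $\sum\xi_i=0$ and origin $v$. A hyperplane $y$ missing $v$ has an equation $\sum h_i(y)\xi_i=1$, with $h(y_0)=0$. Put $h_{ij}=h_i-h_j$. Then $y$ crosses
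$$\ell_{ij}=\{\tau(\mathbf e_i-\mathbf e_j)\}\quad\text{at}\quad\tau=1/h_{ij}(y).$$
We call the part $\tau>0$ the *ray* $(i,j)$.

**Lemma 3.3.** *The families $F_i$ are the same for all knots of a component. They can be ordered like $\mathbb Z$ so that every line $\ell_{ij}$ of the component, suitably directed, crosses $F_i$ in increasing order and $F_j$ in decreasing order.*

**Proof.** A move along $\ell_{jl}$ replaces $\ell_{ij}$ by a parallel line $\ell'_{ij}$, so the same hyperplanes cross both nearby. By transitivity, for $i\ne j$, membership in $F_i$ is decided by the lines involving $j$. For $F_j$ use those involving $l$. So the families are unchanged.

In a plane, the points at finite distance from $v$ form a convex set in which distinct parallel lines are disjoint. Hence all local transversals cross $F_i$ in the same order, up to reversal. Orient $F_i$ by increasing $\xi_i$, which gives the assertion at $v$. If $F_i$ and $F_j$ increased together along $\ell'_{ij}$, then $\xi_i+\xi_j$ would change sign on it. It would then meet $\ell_{ij}$ at finite distance, which is impossible. ∎

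### 3.3 Additive coordinates

**Proposition 3.4.** *There is an almost everywhere finite measurable function $n_0$ with the following property. Every finite set of knots in a component has a map $\phi$ to $({}^*\mathbb R)^k$ such that a move from $v$ along $\ell_{ij}$ changes $\phi$ by a multiple of $\mathbf e_i-\mathbf e_j$. The multiple is nonzero if the move passes more than $n_0(v)$ knots.*

**Proof.** Let $w_{ij}(n)$ be the difference between the $n$th largest and the $n$th smallest value of $h_{ij}$. We first show that, almost surely,

$$\text{for every finite } n \text{ there is a finite } n' \text{ with } w_{ij}(n')\le3w_{jl}(n).\tag{4}$$

Suppose this fails for $(i,j,l)=(1,2,3)$ and a fixed $n$ on a set of positive measure. By recurrence, two such knots $v,v'$ lie on a line $\ell_{23}$ at a large finite distance, with $y_2<y_2'$ and $y_3>y_3'$. Take $Y^-,Y^+\in F_1$ still farther out in the two directions, and put $f=|Y^-/Y^+|$.

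Work at $v$, in the plane of the labels $1,2,3$, and put $w=w_{23}(n)$. The values of $h_{13}-h_{12}=h_{23}$ on $y_2',y_3',Y^\pm$ differ by at most $w$. Also
$$h_{12}(y_2')\le h_{12}(Y^-)<h_{12}(Y^+)-3w,\qquad h_{13}(y_2')\ge h_{13}(Y^-).$$
Therefore
$$\frac{f(y_2\cap y_2')}{f(v)}=\frac{h_{13}(y_2')-h_{13}(Y^-)}{h_{13}(Y^+)-h_{13}(y_2')}<1 .$$
Likewise $h_{13}(y_3')\ge h_{13}(Y^+)$ gives $0\le h_{12}(Y^+)-h_{12}(y_3')\le w$, whence $f(y_3\cap y_3')>f(v)$. At $v'$ the directions are reversed, and the same computation gives $f(y_2\cap y_2')>f(v')>f(y_3\cap y_3')$. This contradiction proves (4).

On a line of the component, take nearby crossing points $p^-,p^+$ on either side of $v$. Let $t$ be a projective coordinate with $t(p^-)=0$ and $t(p^+)=\infty$. For $p,p'$ between them, $|\log(t(p')/t(p))|$ decreases as $p^\pm$ recede. Call the limit of its standard part, in $[0,\infty]$, the *length* of $pp'$. If $h,h^\pm$ are the values of $1/\tau$ at $p,p^\pm$, then
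$$t(p)/t(v)=(h-h^-)/(h-h^+).$$

Call the line *flat* if all lengths vanish. Then $w_{ij}(n)/h_{ij}(y)\to0$ for each $y$ crossing it nearby and missing $v$. Here and below, limits are limits of standard parts.

If the line is not flat, recurrence makes its total length infinite in both directions. The last formula then shows that, after one rescaling, the $n$th largest and $n$th smallest values of $h_{ij}$ converge to two distinct reals. By (4), either all lines of a component are flat or none is.

*Situation 1: the lines are flat.* Let $y\in F_i\setminus\{y_i\}$. Neither $y$ nor $y_0$ crosses $\ell_{jl}$ nearby, so $|h_{jl}(y)|\le w_{jl}(n)$ for all finite $n$. By (4), $h_{jl}(y)/h_{ij}(y)$ is infinitesimal. Thus $y$ has an equation

$$\xi_i=\alpha(y)+\text{a linear form in }\xi\text{ with infinitesimal coefficients}.\tag{5}$$

Let $n_{ij}(R)$ count the nearby knots on the ray $(i,j)$ with $\tau\le R$. By (5), their members of $F_i$ cross the ray $(i,l)$, and their members of $F_j$ cross the ray $(l,j)$, with $\tau\le1.1R$. By Birkhoff's theorem, knots have positive lower density among the crossings on each ray. Passing through the rays $(j,i),(j,l),(i,l),(i,j)$ gives

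$$n_{ji}(R)\le C\,(1+n_{ij}(2R))\quad\text{for all }R,\tag{6}$$

where $C=C(v)$ is a finite integer independent of $y_0$.

Let $\tau_n$ be the position of the $n$th knot on the ray $(i,j)$. We claim that $\tau_{n+1}\le3\tau_n$ for all $n$ beyond some $n_0(v)$. By Birkhoff's theorem, for large $n$ some knot with index in $[(1-\frac1{4C})n,\,n]$ satisfies (6) with the same $C$. It has at least $n/2$ knots within $\tau_n$ behind it. If $\tau_{n+1}>3\tau_n$, it has at most $n/(4C)$ knots within $2\tau_n$ ahead of it, contradicting (6).

So the $\tau_n$ with $n\ge n_0(v)$ have finite ratios to one another. By (5), their order of magnitude $\lambda$ is the same on all rays at $v$. Equation (5) now shows that $\xi/\lambda$ is finite at every knot of the component. Put $\phi=\mathrm{st}(\xi/\lambda)$.

By (5), $\phi_i$ depends only on the $i$th hyperplane of the knot. By flatness it is unbounded in both directions of $F_i$. On a ray from any knot $v'$, the displacements to the knots beyond the first $n_0(v')$ have finite ratios to one another, and some of them change $\phi$. Hence all of them do.

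*Situation 2: no line is flat.* Let $Y\in F_i\setminus\{y_i\}$. On $\ell_{jl}$, consider
$$\vartheta=\lim|t(Y\cap\ell_{jl})/t(v)|\in[0,\infty].$$
Fix the position of $Y$ in $F_i$ relative to $y_i$. Then $\vartheta$ is a measurable function of $v$, monotone along $\ell_{jl}$, and so constant along it by recurrence. An interval of positive length would change any value other than $0$ or $\infty$. Thus $Y$ *belongs to one end* of $\ell_{jl}$. If $Y,Y'$ belong to the same end, moves along this line change $\log|Y/Y'|$ only infinitesimally.

We claim that all sufficiently distant members of $F_1$, in both directions, belong to the same end of $\ell_{23}$. By (4), one rescaling makes the $n$th extreme values of $h_{12},h_{23},h_{31}$ converge to reals $\alpha^-<\alpha^+$, $\beta^-<\beta^+$ and $\gamma^-<\gamma^+$. Distant members of the families have values arbitrarily close to the following, where each sign $\sigma_a$ records an end.

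| member | $h_{12}$ | $h_{23}$ | $h_{31}$ |
|---|---|---|---|
| high in $F_1$ | $\alpha^+$ | $\beta^{\sigma_1}$ | $\gamma^-$ |
| low in $F_2$ | $\alpha^+$ | $\beta^-$ | $\gamma^{\sigma_2}$ |
| high in $F_3$ | $\alpha^{\sigma_3}$ | $\beta^-$ | $\gamma^+$ |
| low in $F_1$ | $\alpha^-$ | $\beta^{\sigma_4}$ | $\gamma^+$ |

Every row sums to zero. Comparing consecutive rows gives $\sigma_1=\sigma_2=\sigma_3=\sigma_4$, as claimed.

Given the finite set of knots, choose $Y_i^\pm\in F_i$ far out in the two directions and put $\phi_i=\log|Y_i^-/Y_i^+|$. Consider a move along $\ell_{jl}$.

- By the claim, it changes $\phi_i$ infinitesimally for $i\ne j,l$.
- It changes $\phi_j+\phi_l=\log|Y_j^-/Y_l^+|+\log|Y_l^-/Y_j^+|$ by as little as we wish, since each pair crosses the line far out on the same side.
- It changes $\phi_j$ by at least its length, up to an infinitesimal. The length exceeds 2 if the move passes more than a suitable $n_0(v)$ knots.

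The required conditions form a finite homogeneous linear system with integer coefficients, which we can satisfy with arbitrarily small error. Orthogonal projection onto its solution space gives an exact solution and keeps the large changes nonzero. ∎

### 3.4 Grids

A *grid of radius $R$* over $W$ consists of distinct elements $y_i^a$, for $1\le i\le k$ and integers $|a|\le R$, such that $W\cup\{y_1^{a_1},\dots,y_k^{a_k}\}$ is a block whenever $\sum a_i=0$. Its *centre* is the knot $(W;y_1^0,\dots,y_k^0)$.

**Proposition 3.5.** *For each finite $R$, almost every knot is the centre of a grid of radius $R$ whose vertices are at finite distance from it.*

**Proof.** Otherwise there is an internal set $\Gamma$ of positive measure, invariant under relabelling, that contains no such centre and on which $n_0$ is bounded. Let $L$ be large and finite. Implied constants below do not depend on $L$.

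Cover the knots on each line by $O(N/L)$ arcs of diameter at most $L$. Repeatedly delete the knots on arcs carrying fewer than $cL$ members of $\Gamma$. For small $c$, some knots survive. From a survivor, move successively along $\ell_{1k},\dots,\ell_{k-1,k}$. We reach $\Omega(L^{k-1})$ knots of $\Gamma$, which use only $O(L)$ members of each $F_i$.

Take $\phi$ from Proposition 3.4 for these knots and the intermediate ones. Then $\sum\phi_i$ is constant. Since $n_0$ is bounded, we may keep a positive proportion of the knots so that $\phi$ is injective on each line. Deleting sparse lines again, we may assume each remaining knot has $\Omega(L)$ others on each of its lines.

Every class connected by moves not involving $i$ now has $\Omega(L^{k-2})$ knots, so there are $O(L)$ classes. The pair $(\phi_i,y_i)$ is constant on a class, and hence takes $O(L)$ values.

For each $i$ and each value of $\phi_i$, choose one accompanying hyperplane at random, and keep the knots that agree with these choices. Along a line $\ell_{ij}$ the values of $\phi_i$ are distinct, so the average number of options is $O(1)$. Hence a positive proportion of the knots survives in expectation. Now $\phi_i$ determines $y_i$.

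Call a coordinate value *popular* if it occurs in at least $c'L^{k-2}$ current knots. At each stage we take $c'$ small enough that removing unpopular values loses at most half of the knots.

Keep the popular values of $\phi_1$. Fixing $\phi_4,\dots,\phi_k$ suitably gives $\Omega(L^2)$ triples with constant sum, drawn from three sets of size $O(L)$. The Balog–Szemerédi–Gowers and Freiman theorems [14] then place $\Omega(L)$ of the popular values in a proper generalized arithmetic progression $Q$ of bounded rank and size $O(L)$. Keep the knots with these values.

For $j=2,\dots,k-1$ in turn, keep the popular values of $\phi_j$. A line $\ell_{1j}$ with $\Omega(L)$ knots puts $\Omega(L)$ of them in a translate of $-Q$. Keep the knots with those values.

Finally split $Q$ into progressions along its longest side. In one product of such progressions, $(\phi_1,\dots,\phi_{k-1})$ fills a positive proportion of a cube whose side tends to infinity with $L$. By the Furstenberg–Katznelson theorem [15], such a set contains a homothetic copy of $\{-R,\dots,R\}^{k-1}$ once $L$ is large. Since $\phi_i$ determines $y_i$, this gives a grid centred in $\Gamma$, a contradiction. ∎

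## 4 From grids to curves

### 4.1 The curve through a grid

**Lemma 4.1.** *If $k\ge5$ and $R\ge k^2$, the elements $y_i^a$ of a grid with $|a|<R$ are smooth points of one normal curve in $\mathcal P/W$.*

**Proof.** *Plane cubics.* Project from all but three of the $y_i^0$, and call the three corresponding families $p_a,q_a,u_a$. The line through a triple with index sum zero contains no other point of the deflation.

The nine points with indices in $\{-1,0,1\}$ are the intersection of two triples of lines, indexed by the even and the odd permutations of $(-1,0,1)$. They are therefore the base points of a pencil of cubics, all reduced and smooth at these points. Let $\gamma$ be the member through $p_2$.

The line $p_2q_{-1}u_{-1}$ contains only two base points, so it is not a component of $\gamma$. It thus meets $\gamma$ in exactly these three points, all smooth. Consequently the line $p_0q_0u_0$ is not a component. Nor is any of the six lines above, since $\gamma$ would then be one of the two triples.

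The seven collinearities give
$$p_1-p_0=p_0-p_{-1}=q_1-q_0=q_0-q_{-1}=u_1-u_0=u_0-u_{-1}=:\theta$$
in $\mathrm{Pic}(\gamma)$. The first equality forces $\theta\in\mathrm{Pic}^0$. Also $p_2=p_0+2\theta$.

Each of $q_{-2},u_{-2},u_2,q_2,p_{-2}$, in turn, is the intersection of two grid lines through points already treated. So is $p_{a+1}$ for $a\ge2$, using the triples $(a+1,-a,-1)$ and $(a+1,1-a,-2)$, and symmetrically for the other points. Hence $p_a=p_0+a\theta$ for all $a$, and likewise for $q_a$ and $u_a$. Write $\gamma_{ijl}$ for this cubic.

*Irreducibility.* The $h_{ij}$ are affine coordinates on the points of $\mathcal P/W$, with the $y_i^0$ spanning the hyperplane at infinity. On $\gamma_{ijl}$, the function $h_{ij}$ is the projection from $y_l^0$. The values $t_a=h_{ij}(y_i^a)=h_{ij}(y_j^{-a})$ are distinct.

Suppose some $\gamma_{ijl}$ is reducible. Then one family, say the $i$th, lies on a line component, so $t_{a+1}=\mu(t_a)$ for a Möbius map $\mu$.

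Take any $l'\ne i,j$. If neither family $i$ nor family $j$ is on a line of $\gamma_{ijl'}$, they lie on one component, where $h_{ij}$ has degree two. The identity $h_{ij}(p+\theta)=\mu(h_{ij}(p))$ holds on family $i$, and hence on the whole component. At $y_j^{-a}$ it gives $t_{a-1}=t_{a+1}$, which is false.

So for each $l'$, either $h_{jl'}$ is constant on family $i$ or $h_{il'}$ is constant on family $j$. As $k\ge5$, one alternative occurs twice. Two points then coincide in a deflation of rank three, contradicting (1).

*Assembling the cubics.* Fix $i,j$. Since $2\theta\ne0$, the maps $h_{ij}(p)$ and $h_{ij}(p+\theta)$ come from different line bundles of degree two. Together they embed $\gamma_{ijl}$ as a curve of type $(2,2)$ in $\mathbb P^1\times\mathbb P^1$.

These images share more than eight points $(t_a,t_{a+1})$, so they coincide for all $l$. This identifies the $\gamma_{ijl}$ with one curve $\gamma$, compatibly with families $i$ and $j$.

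Let $g_l\in\gamma$ correspond to $y_l^0$. The function $h_{li}$ on $\gamma$ has simple poles exactly at $g_l$ and $g_i$, and $h_{li}-h_{ji}$ is regular at $g_i$. If $g_l=g_{l'}$, then $h_{ll'}$ has at most one simple pole and is constant. This would make $\gamma_{ill'}$ reducible, so the $g_l$ are distinct.

The functions $1$ and $h_{li}$ therefore form a basis of $H^0(\mathcal O(\sum g_l))$. They embed $\gamma$ as a normal curve containing families $i$ and $j$. By Bézout's theorem, the curves obtained for different $j$ coincide. ∎

Call a normal curve *rich* if it contains at least $N^{0.9}$ points of the deflation.

**Proposition 4.2.** *For fixed $k\ge5$ and almost every knot, $y_1,\dots,y_k$ are smooth points of a rich curve in $\mathcal P/W$.*

**Proof.** Apply Proposition 3.5 with $k+1$ labels, the last being an element $u\in W$. Outside a set of arbitrarily small measure, at least half of the choices of $u$ give a grid of radius $(k+1)^2$ within a fixed finite distance $L$.

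The first family of such a grid crosses $\ell_{12}$ within distance $L$. It is therefore the same for $\Omega_L(N)$ choices of $u$. For each of them, project the curve of Lemma 4.1 from $u$. By Bézout's theorem we always get the same normal curve. It contains the points $y_{k+1}^1$ of all these grids, and these points are distinct by (3). ∎

### 4.2 Undoing a deflation

We return to the finite sequence. A *model* of $\mathcal P/W$ is a normal curve together with a coset of the torsion subgroup of its $\mathrm{Pic}^0$. Points of $\mathcal P/W$ outside the coset are *outliers*. Put $m_0=\lfloor m/100\rfloor$.

**Lemma 4.3.** *Let $\mathcal P/W$ have rank $k\ge8$.*

*(i) Suppose $\mathcal P/W$ has a model with at most $4m_0$ outliers, and $\mathcal P/(W+z)$ has one with at most $m_0$. Then $z$ is a smooth point of the first curve, and the second model is the projection of the first.*

*(ii) Suppose no very sparse solution vanishes on $W$. If for three elements $z$ the deflation $\mathcal P/(W+z)$ has a model with at most $\beta\le m_0$ outliers, then $\mathcal P/W$ has one with at most $3\beta+5$.*

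**Proof.** (i) By Lemma 2.1, the first curve projects onto the second. The projection is birational and the degree drops by one, so $z$ is a smooth point. Torsion cosets that meet are equal.

(ii) Call the elements $z_1,z_2,z_3$ and their curves $E_1,E_2,E_3$. By Lemma 2.1, $\pi_{z_2}E_1=\pi_{z_1}E_2=:D$. Both projections are birational. So each of $E_1,E_2$ supplies one of the two missing coordinates as a rational function on $D$.

These functions define an irreducible curve $C\subset\mathbb P^{k-1}$. Comparing pole divisors gives
$$\deg C\le2(k-1)-\deg D\le k+1.$$
The curve $C$ contains every point that belongs to both models and lies over a smooth point of $D$. Since $D$ has at most two singular points, $C$ misses at most $2\beta+4$ points of $\mathcal P/W$. It is nondegenerate because no very sparse solution vanishes on $W$.

Lemma 2.1 gives $\pi_{z_a}C=E_a$ for all three $a$. The curve $C$ has at most two singular points, so some $z_a$ is not one of them. Hence $\deg C\le k$. If $C$ has arithmetic genus one, it is a normal curve, and we pull back the coset from $E_a$.

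Otherwise $C$ is smooth and rational. Each $E_a$ is then nodal, since a cuspidal curve has no nonzero torsion. Its coset is the set of roots of unity in a coordinate $\zeta_a$ on $C$ whose zero and pole lie over the node.

By Beukers and Smyth [16], a Möbius map taking more than 22 roots of unity to roots of unity has the form $\zeta\mapsto c\zeta^{\pm1}$. So all three projections identify the same two points of $C$. Then $z_1,z_2,z_3$ are collinear, contradicting (1). ∎

Let $\psi(W)$ be the least number of outliers of a model of $\mathcal P/W$, truncated at $m_0$.

**Proposition 4.4.** *Suppose no very sparse solution vanishes on $W_0$. If $W\supset W_0$ is uniformly random of a given size at most $r-7$, then $\psi(W_0)\le(N/m)^2\,\mathbb E\,\psi(W)$.*

**Proof.** Let $W\supset W_0$ have a deflation of rank at least 8 with $n$ points. We claim that
$$\sum_{z\notin W}\psi(W+z)\ge(n-2)\,\psi(W).$$
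This is clear if at most two $z$ have $\psi(W+z)<m_0$. Otherwise Lemma 4.3 gives a model of $\mathcal P/W$ that projects to an optimal model for each such $z$.

Choose $\psi(W)$ of its outliers. One on the curve remains an outlier unless it is $z$ itself. One off the curve remains an outlier for all but at most two such $z$, because it lies on at most one secant or tangent. The other $z$ each contribute $m_0\ge\psi(W)$. This proves the claim. Iterate it; the factors $n/(n-2)$ telescope. ∎

## 5 Counting the solutions

### 5.1 The density of blocks

By Lemma 3.2, $q_j\to0$ for each fixed $j\ge2$. With (2), this gives

$$1-q_0=q_1+q_*+o(1),\tag{7}$$

where $q_*$ is the proportion of $(r-1)$-sets on which a very sparse solution vanishes.

Proposition 4.2 holds for each fixed $k$ and each nonprincipal ultrafilter. It therefore also holds, with an exceptional set of normalized size $o(1)$, for some $k\to\infty$ with $k\le\log N$. Fix such a $k$.

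For $|W|=r-k$, let $\kappa(W)$ be the proportion of $(k-1)$-subsets $J$ of $\mathcal P\setminus W$ for which $W\cup J$ lies in a block. Then $\mathbb E\kappa=q_1$.

**Proposition 5.1.** *Fix $\varepsilon>0$. For almost all $W$, either $\kappa(W)<\varepsilon$, or all but $o(N)$ points of $\mathcal P/W$ lie in a coset $X_W$ of a finite subgroup on a normal curve $E_W$, with*
$$(1-o(1))N\le|X_W|\le(1+o(1))\,m/\kappa(W).$$
*In particular, $\kappa(W)\le\delta+o(1)$ for almost all $W$.*

**Proof.** *One curve.* Let $\beta_1\ge\beta_2\ge\cdots$ be the proportions of $\mathcal P/W$ on the rich curves. By Lemma 2.1, $\sum\beta_i\le1+o(1)$. For almost all $W$, the sets $J$ whose block is not on a rich curve contribute $o(1)$ to $\kappa$. Hence $\kappa\le\sum\beta_i^{k-1}+o(1)$. If $\kappa\ge\varepsilon$, then $\beta_1\to1$, since $k\to\infty$. Call this curve $E_W$.

*The upper bound.* Let $\mu$ be uniform on the smooth points of $E_W$ in $\mathcal P/W$. Integrating over the compact dual of the discrete group $\mathrm{Pic}(E_W)$, we get
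$$\int|\hat\mu|^2=\frac{1+o(1)}m,\qquad\int|\hat\mu|^k\ge\mu^{*k}(\mathcal O(1))\ge\frac{\kappa-o(1)}m .$$
So the symmetric set $S=\{|\hat\mu|\ge1-k^{-1/2}\}$ has measure at least $(\kappa-o(1))/m$.

The function $\sqrt{1-|\hat\mu|}$ is subadditive. Thus for fixed $t$ we have $|\hat\mu|=1-o(1)$ on the sumset $tS$, and $tS$ has measure at most $2/m$. Elements $\chi_i\in3iS\setminus(3i-1)S$ give disjoint translates $\chi_i+S$. So for some $t=O(1/\varepsilon)$, the set $tS$ is a subgroup.

Its annihilator $H$ has order at most $(1+o(1))m/\kappa$. The sum of $\mu(X)^2$ over the cosets $X$ of $H$ equals the average of $|\hat\mu|^2$ over $tS$, which is $1-o(1)$. This gives $X_W$.

*The lower bound.* We show that almost every $u\in W$ leaves its own unoccupied point in $X_W$. Pairs $(W,u)$ forming a proportion $o(1)$ may be ignored.

If a very sparse solution vanishes on $W'=W-u$, then $u$ is the only element of $W$ in its support, since $E_W$ is nondegenerate. We ignore these pairs. By Lemma 4.3, we may then assume that $\mathcal P/W'$ has all but $o(N)$ points on a normal curve $E'$, which $\pi_u$ maps isomorphically onto $E_W$. Let $g_u\in E_W$ be the image of $u$.

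Fix $W'$ and let $u$ vary. The cosets $X_{W'+u}$ pull back to cosets on $E'$ of size $O(N)$, each containing all but $o(N)$ points. A proper intersection at least halves a coset, so their intersection is that of boundedly many of them. It too contains all but $o(N)$ points. Hence $g_u\in X_W$ for all but $o(N)$ choices of $u$.

If $g_u$ belongs to $\mathcal P/W$, the tangent at $u$ passes through a point of $\mathcal P/W'$ off $E'$. This also happens for only $o(N)$ choices of $u$.

Now fix $W$, and suppose $g_u=g_{u'}$ with $u\ne u'$. Take linear forms vanishing on $W-u$ and on $W-u'$, respectively, but not on $W$. Both induce sections of $\mathcal O(1)(g_u)$ on $E_W$, and $H^0(\mathcal O(1))$ has codimension one among these sections.

So a combination of the two, corrected by a form vanishing on $W$, vanishes at all but $o(N)$ points of $\mathcal P$, but not at $u$. Thus $u$ is in the support of a very sparse solution with $o(N)$ nonzero entries. That solution is unique, so only $o(N)$ elements $u$ are involved in such coincidences.

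Altogether $|X_W|\ge m+|W|-o(N)=N-o(N)$. ∎

### 5.2 The situation of equality

**Proposition 5.2.** *Suppose there is no very sparse solution and $q_1\ge\delta-o(1)$. Then, for large $N$, all of $\mathcal P$ lies in a coset $X$ of a finite subgroup on a normal curve, with $|X|=(1+o(1))N$.*

**Proof.** By Proposition 5.1, almost all $W$ have $\kappa(W)=\delta+o(1)$, $\psi(W)=o(N)$ and $|X_W|=(1+o(1))N$.

Any given $z\in\mathcal P$ lies in a positive proportion of the sets $W$. Proposition 4.4 therefore gives $\psi(\emptyset)=o(N)$ and $\psi(\{z\})=o(N)$, uniformly in $z$. By Lemma 4.3(i), every $z$ is a smooth point of one normal curve $E$.

For a typical $W$, Lemma 2.1 identifies $E_W$ with the projection of $E$, and $g_u$ with the image of $u$. By the last proof, the pullback $X$ of $X_W$ contains all but $o(N)$ elements of $\mathcal P$. Let $H$ be its subgroup.

Say that an $r$-set *matches* if its sum is congruent to $\mathcal O(1)$ modulo $H$. Condition a random $r$-set on its part outside $X$ and apply Lemma 2.2. This gives
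$$q_1=m\Pr(\text{the set is a block})=(\delta+o(1))\Pr(\text{the set matches}).$$
So almost all $r$-sets match.

Suppose some $z\in\mathcal P$ is outside $X$. Replacing $z$ by an element of $X$ destroys a match. So the probabilities of matching, conditional on containing $z$ and on avoiding $z$, sum to at most $1+o(1)$. Both conditions have probability bounded below, which is a contradiction. ∎

### 5.3 Proof of Theorem 1.2

**Part (a).** Assume $1-q_0\ge\delta$. Suppose first that there is no very sparse solution. By (7), Proposition 5.2 applies. A hyperplane meets the curve in at most $r$ points, so no surplus exceeds one. Lemma 2.2 gives
$$\frac mN\le1-q_0=q_1=\frac m{|X|}\bigl(1+O(e^{-\Omega(N)})\bigr).$$
Hence $|X|=N$ and $\mathcal P=X$. The blocks are the $r$-sets with a prescribed sum, and the supports are their complements.

By Lemma 2.1 the curve equals its complex conjugate. The real points of its $\mathrm{Pic}^0$ form a circle or a line, possibly times $\mathbb Z_2$. So the subgroup is $\mathbb Z_N$ or $\mathbb Z_2\times\mathbb Z_{N/2}$, and $(A,b)$ is of group type.

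Now let there be a very sparse solution with support $Z$ of size $\sigma$. If $\sigma=1$, then $b$ is a multiple of a column. We exclude $\sigma\ge2$. By (1), every block contains at least two elements of $Z$.

*Situation $\sigma\ge2$ constant.* Here $q_*=\delta^\sigma+o(1)$. The probability that $|W\cap Z|\le1$ is $\delta^\sigma+\sigma\delta^{\sigma-1}(1-\delta)+o(1)$. For such $W$ we have $\kappa(W)=o(1)$, because the blocks containing $W$ and one further given element contribute $O(k/N)$. By (7) and Proposition 5.1,
$$1-q_0\le\delta^\sigma+\delta\bigl(1-\delta^\sigma-\sigma\delta^{\sigma-1}(1-\delta)\bigr)+o(1)=\delta-(\sigma-1)\delta^\sigma(1-\delta)+o(1).$$
This is less than $\delta$, a contradiction.

*Situation $\sigma\to\infty$.* Here $q_*=o(1)$, so $q_1\ge\delta-o(1)$. Let $W_0$ be random of size $\lceil N/\sigma\rceil=o(N)$. The values of $q_1$ for the deflations $\mathcal P/W_0$ average to $q_1$. Each is at most $\delta+o(1)$ by Proposition 5.1, whose proof uses only (1).

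With probability bounded below, $|W_0\cap Z|=1$. So some such $W_0$ satisfies the hypotheses of Proposition 5.2. The elements outside $Z$ fill more than $80\%$ of the resulting coset. Lemma 2.2 then gives a block containing only one element of $Z$, a contradiction.

**Part (b).** Suppose there are at most $\binom{N-1}m+1$ solutions. This is less than $\binom Nm$, so some solution has fewer than $m$ nonzero entries, and (a) applies.

For group type, Lemma 2.2 gives $t=\frac1N\binom N{m-1}(1+O(e^{-\Omega(N)}))$ solutions with $m-1$ nonzero entries. Each is the solution for $N-m+1$ of the $m$-sets. The total number of solutions is therefore
$$\binom Nm-(N-m)t=\binom{N-1}m+\frac{1+o(1)}N\binom N{m-1},$$
which is too large. So $b$ is a multiple of a column, and equality holds.

**Part (c).** Suppose at least $\frac1N\binom N{m-1}$ solutions have fewer than $m$ nonzero entries. Each is the solution for at least $N-m+1$ of the $m$-sets, so $1-q_0\ge\delta$. A multiple of a column has only one such solution. By (a), the pair is of group type. Since $g(N,s)\ge\frac1N\binom Ns$, it remains to realize each group and each sum.

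Both groups embed in a real elliptic curve with two components and origin $O$. Given an element $g$ of the group, embed the curve by the divisor $(r-1)O+g$, and let $\mathcal P$ be the image of the group. Then (1) holds, and the dependent $r$-sets are those with sum $g$.

Let $V\subset\mathbb R^N$ be the space of values of linear forms on $\mathcal P$. Choose a hyperplane of $V$ avoiding the finitely many vertices. Let $A$ have this kernel, and let $b$ span $AV$. Then Assumption 1.1 holds and $(A,b)$ has the required supports. ∎

**Remark.** For even $s$ there is an explicit pair of group type. Let the rows of $A$ be $1$, $\cos(2\pi tj/N)$ and $\sin(2\pi tj/N)$, for $1\le t\le s/2$ and $j\in\mathbb Z_N$. Let $b$ be the unit vector of the last sine row. An $s$-set $S$ supports a solution exactly when $\prod_{j\in S}\sin(\theta/2-\pi j/N)$ has no term $\sin(s\theta/2)$, that is, when $\sum_{j\in S}j=0$ in $\mathbb Z_N$. So when $\gcd(s,N)=1$, the low-pass Fourier matrix is a worst matrix in part (c), with exactly $\frac1N\binom Ns$ solutions.

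**Remark.** Part (b) needs $N$ to be large. The vertices of a cube span 20 planes, which gives an instance with $N=8$, $m=5$ and 20 solutions, whereas $\binom75+1=22$. Our proof gives no explicit value of $N_0$.
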